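\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rd}{rd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Linear Quadratic Extended Mean Field Games with Prescribed Solvability Sets and Uncomputable Critical Sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

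\begin{document}
\maketitle

\begin{abstract}
Consider a strictly convex, fully actuated linear-quadratic extended mean field game with constant coefficients, and multiply its mean field terms by a sensitivity $\lambda\ge0$. For small $\lambda$ the game has a unique equilibrium over every time horizon. We determine, up to countable sets, which sets can occur as the set of sensitivities where this property fails. Such a set is always bounded away from zero, and it differs from its interior by a countable set. Conversely, every open set bounded away from zero occurs exactly, already in dimension eight. For rational coefficients and unrestricted dimension, every effectively open set bounded away from zero occurs up to closure. Hence every positive upper semicomputable number is the critical sensitivity of a game with rational coefficients, and there is one such game whose critical sensitivity is not computable. The games can be chosen to satisfy the sufficient condition of Bensoussan, Li and Yam up to any prescribed fraction, less than one, of the critical sensitivity. Both realization theorems also hold for the classical tracking model, with dimension sixteen in place of eight. When the mean system is symmetric with a positive definite control term, the set is a finite union of intervals and points.
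\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFG for short) were introduced in \cite{HMC,LL} to describe Nash games with many small players. In an \emph{extended} MFG (EMFG for short) the players interact through the distribution of their controls as well as that of their states. In the linear-quadratic case, equilibria correspond to solutions of a system of forward-backward ordinary differential equations (FBODEs). Unique solvability over every time horizon then amounts to global existence for a non-symmetric Riccati equation, see \cite{BSYY,Fre}.

Many sufficient conditions for global solvability are known. Bensoussan, Li and Yam \cite{BLY} treat the general linear-quadratic EMFG by a contraction argument and by the continuation method of \cite{PW}. They quantify, in terms of singular values, how small the mean field sensitivities should be, and they give a two-dimensional example in which solvability is lost. For nonlinear games of controls under monotonicity we refer to \cite{JM}, and for examples of non-uniqueness to \cite{BF}. Huang and Zhou \cite{HZ} show that the non-symmetric Riccati equation also decides the asymptotic solvability of the finite-player games. In a symmetric model with a fixed horizon, \cite{Coal} finds a single threshold below which the Riccati equation is solvable and above which it is not.

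These works lead to a basic question. \emph{For which sensitivities is a given game uniquely solvable over every horizon, and can the largest admissible range be calculated from the coefficients?} We study it for constant coefficients, under the convexity and actuation assumptions of \cite{BLY}. Multiply all mean field terms by $\lambda\ge 0$, let $\cZ$ be the set of $\lambda$ for which unique solvability fails on some horizon, and put $\lambda^*=\inf\cZ$. Our results are the following.

\begin{enumerate}
\item Up to countable sets, the possible sets $\cZ$ are precisely the open sets bounded away from $0$. Each such open set equals $\cZ$ for a game of dimension eight (Theorems \ref{thm:nec} and \ref{thm:real}). For instance, a game can be globally solvable exactly when $\lambda\le1$ or $\lambda$ is a prime number, or exactly when $\lambda\le 1$ or $\lambda$ belongs to a given Cantor set.
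\item With rational coefficients and no bound on the dimension, every effectively open set bounded away from $0$ occurs up to closure (Theorem \ref{thm:rat}). In particular $\lambda^*$ can be any positive upper semicomputable number. For one fixed game, every algorithm that certifies ranges $[0,q]$ of global solvability falls short of $\lambda^*$ by a positive amount (Corollary \ref{cor:crit}).
\item These phenomena occur arbitrarily close to one explicit decoupled game, and arbitrarily close to the end of the range covered by the condition of \cite{BLY} (Appendix \ref{app:BLY}). They also occur in the classical model in which players only track the mean state (Theorem \ref{thm:track}).
\end{enumerate}
Thus solvability for small sensitivities is, apart from openness up to a countable set, the only general law obeyed by $\cZ$. The games we construct are highly resonant, and we make no claim about generic coefficients.

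The proofs have two parts. First we build games whose FBODE determinant is a prescribed exponential polynomial in $T$ and $\lambda T$. Then we design that exponential polynomial. For real coefficients, we store a list of intervals in the Diophantine approximations of two frequencies. The link between such approximations and real zeros of exponential polynomials is known from \cite{COW}, and the idea that a few real parameters can store infinitely many data appears in \cite{Bos}. Rational coefficients cannot store such data, and there we use the Davis--Putnam--Robinson--Matiyasevich theorem. Forcing integrality with trigonometric functions is Richardson's idea \cite{Ric,Lac,Poo}, but it uses either many real variables or nested sines. We have only the two variables $T$ and $\lambda T$, and only linear phases. We show that units of a totally real field nevertheless allow an arbitrary tuple of integers to be read from these two variables. The second result is similar in spirit to the characterization of entropies in \cite{HM} and to the uncomputable phase diagrams of quantum spin systems in \cite{BCW}.

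Section \ref{sec:form} formulates the problem and proves the general constraints on $\cZ$. Section \ref{sec:main} contains the main theorems. Section \ref{sec:track} treats the tracking model and its finite-player games, and Section \ref{sec:sym} the symmetric case. The appendices contain the arithmetic facts we quote, the proofs of two lemmas, and comparisons with earlier work.

\section{Problem Formulation}\label{sec:form}

\subsection{Extended Mean Field Game with a Sensitivity Parameter}

Let $W$ be a Brownian motion and $x_0$ an independent square-integrable random vector in $\R^n$. Controls are square-integrable $\R^m$-valued processes adapted to the filtration of $(x_0,W)$. All coefficients below are constant real matrices, and $|x|_Q^2:=x^\top Qx$.

\begin{problem}\label{prob}
Given $\lambda\ge0$ and $T>0$, find a control $\hat v$, with state $\hat x$, that minimizes
\begin{align*}
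J(v)=\frac12\E\Big[\int_0^T&|x_t|_Q^2+|v_t|_P^2+|x_t-\lambda S\xi_t|_{\bar Q}^2+|v_t-\lambda R\upsilon_t|_{\bar P}^2\\
&+2(x_t-\lambda\bar S\xi_t)^\top N(v_t-\lambda\bar R\upsilon_t)\,dt
+|x_T|_{Q_T}^2+|x_T-\lambda S_T\xi_T|^2_{\bar Q_T}\Big]
\end{align*}
subject to
\[
dx_t=(Ax_t+Bv_t+\lambda\bar A\xi_t+\lambda\bar B\upsilon_t)\,dt+\sigma\,dW_t ,
\]
where $\xi_t=\E[\hat x_t]$ and $\upsilon_t=\E[\hat v_t]$ are held fixed in the minimization.
\end{problem}

This is the problem of \cite{BLY}, with the \emph{mean field coefficients} $\bar A,\bar B,S,\bar S,R,\bar R,S_T$ multiplied by $\lambda$. The terminal matrices $Q_T,\bar Q_T,S_T$ do not vary with the horizon. The matrix $\sigma$ is arbitrary and plays no role. By a \emph{game} we mean a list of the other coefficients such that $Q,\bar Q,P,\bar P,Q_T,\bar Q_T$ are symmetric and non-negative definite, and
\begin{equation}\label{eq:convex}
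P+\bar P\succ0,\quad Q_T+\bar Q_T\succ0,\quad Q+\bar Q-N(P+\bar P)^{-1}N^\top\succ0,\quad B(P+\bar P)^{-1}B^\top\succ0 .
\end{equation}
A game is \emph{rational} if all its entries are rational. Let $\Lambda$ be the set of $\lambda\ge0$ for which $P_\lambda:=P+\bar P(I-\lambda R)$ is invertible. It omits finitely many points at most. Every game that we construct has $R=0$, so that $\Lambda=[0,\infty)$.

Let $\lambda\in\Lambda$. By the stochastic maximum principle \cite[Theorem 2.1 and Section 2.2]{BLY}, the equilibria of Problem \ref{prob} are in bijection with the solutions of
\begin{equation}\label{eq:mean}
\left\{\begin{aligned}
\dot\xi&=(A+\lambda\bar A)\xi+(B+\lambda\bar B)\upsilon, &\xi_0&=\E[x_0],\\
-\dot\eta&=A^\top\eta+\big(Q+\bar Q(I-\lambda S)\big)\xi+N(I-\lambda\bar R)\upsilon,\quad &\eta_T&=\mathsf G\xi_T,\\
\upsilon&=-P_\lambda^{-1}\big(N^\top(I-\lambda\bar S)\xi+B^\top\eta\big),
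\end{aligned}\right.
\end{equation}
where $\mathsf G:=Q_T+\bar Q_T(I-\lambda S_T)$. After eliminating $\upsilon$, we write the differential equations as
\begin{equation}\label{eq:red}
\dot\xi=\mathsf A\xi-\mathsf W\eta,\qquad-\dot\eta=\mathsf Q\xi+\widetilde{\mathsf A}\eta ,
\end{equation}
with matrices that are rational functions of $\lambda$. Define
\[
\mathsf H:=\begin{pmatrix}\mathsf A&-\mathsf W\\-\mathsf Q&-\widetilde{\mathsf A}\end{pmatrix},\qquad
X(T):=\begin{pmatrix}I&0\end{pmatrix}e^{-T\mathsf H}\begin{pmatrix}I\\ \mathsf G\end{pmatrix},\qquad D(\lambda,T):=\det X(T).
\]
A solution of \eqref{eq:red} with $\eta_T=\mathsf G\xi_T$ is determined by $\xi_T$, and it satisfies $\xi_0=X(T)\xi_T$. So if $D(\lambda,T)\neq0$, there is exactly one equilibrium for every $x_0$. If $D(\lambda,T)=0$, there is none when $\E[x_0]$ lies outside a proper subspace, and there are infinitely many otherwise. By Radon's lemma \cite{Fre}, the non-symmetric Riccati equation
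\begin{equation}\label{eq:ric}
\dot\Gamma+\Gamma\mathsf A+\widetilde{\mathsf A}\Gamma-\Gamma\mathsf W\Gamma+\mathsf Q=0,\qquad\Gamma_T=\mathsf G,
\end{equation}
has a solution on $[0,T]$ if and only if $D(\lambda,\cdot)$ has no zero in $[0,T]$.

\begin{definition}
We put
\[
\cZ:=\{\lambda\in\Lambda: D(\lambda,T)=0\text{ for some }T>0\},\qquad
\cZ^-:=\{\lambda\in\Lambda: D(\lambda,T)<0\text{ for some }T>0\}.
\]
The game is \emph{globally solvable} at $\lambda\in\Lambda$ if $\lambda\notin\cZ$. Its \emph{critical sensitivity} is $\lambda^*:=\inf\cZ$.
\end{definition}

Since $D(\lambda,0)=1$, the open set $\cZ^-$ is contained in $\cZ$. It consists of the failures revealed by a change of sign, as in the example of \cite{BLY}. Multiplying all mean field coefficients by $a>0$ divides $\cZ$ and $\cZ^-$ by $a$. We call this operation \emph{rescaling}.

\subsection{General Constraints}

A set of reals is \emph{effectively open} if it is the union of a recursively enumerable family of open intervals with rational endpoints. A real number is \emph{upper} (\emph{lower}) \emph{semicomputable} if it is the infimum (supremum) of a recursively enumerable set of rationals. It is computable if and only if it is both.

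\begin{theorem}\label{thm:nec}
For every game, $\lambda^*>0$ and $\cZ\setminus\operatorname{int}\cZ$ is at most countable. For a rational game, $\cZ^-$ is effectively open.
\end{theorem}

\begin{proof}
The first claim follows from the energy argument of \cite{PW,BLY}. At $\lambda=0$ we have $\widetilde{\mathsf A}=\mathsf A^\top$, and $\mathsf W,\mathsf Q,\mathsf G\succ0$ by \eqref{eq:convex}. Hence there is $c>0$ such that, for small $\lambda$, we have $\xi_T^\top\mathsf G\xi_T\ge0$ and
\[
-\frac{d}{dt}(\xi^\top\eta)=\eta^\top\mathsf W\eta+\xi^\top\mathsf Q\xi+\xi^\top(\widetilde{\mathsf A}-\mathsf A^\top)\eta\ge c(|\xi|^2+|\eta|^2).
\]
Integrating, we see that a solution of \eqref{eq:mean} with $\xi_0=0$ vanishes, whatever $T$ is. Thus $\lambda^*>0$.

The function $D$ is real analytic, and real analytic sets are locally connected \cite{BM}. So the zero set of $D$ in $\Lambda\times(0,\infty)$ has countably many connected components at most. Each of them projects onto an interval or a point, and the second claim follows.

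For a rational game, $D$ is a computable function on $\Lambda\times[0,\infty)$. We can therefore enumerate the rational compact intervals $J\subset\Lambda$ and rational $T>0$ with $\max_JD(\cdot,T)<0$. The interiors of these intervals have union $\cZ^-$.
\end{proof}

\section{Games with a Prescribed Solvability Set}\label{sec:main}

Our games are perturbations of the \emph{reference game}. It has $m=n$,
\[
B=P=\bar Q=\bar Q_T=S=I,\qquad\bar B=-I,
\]
and all other coefficients zero. Its drift is $v-\lambda\upsilon$, its running cost is $\frac12(|v|^2+|x-\lambda\xi|^2)$, and its terminal cost is $\frac12|x|^2$. Here $\eta=\xi$ and $D(\lambda,T)=e^{n(1-\lambda)T}$, so the reference game is globally solvable at every $\lambda$.

\subsection{Games with a Prescribed Determinant}

\begin{lemma}\label{lem:det}
Let $M,E$ be commuting $n\times n$ matrices with $M+M^\top\prec I$. Let $b,c\in\R^n$ with $M^\top b=0$, and let $\theta>0$. Put
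\begin{equation}\label{eq:game}
\begin{gathered}
B=P=\bar Q_T=I,\qquad N=\theta I,\qquad A=M+\theta I,\qquad\bar Q=(1+\theta^2)I-M-M^\top,\\
\bar B=-(2I+E)(2I-M)^{-1},\qquad\bar R=\theta^{-1}(I+\bar B),\qquad\bar A=I+E+(1+\theta)\bar B,\\
S=\bar Q^{-1}\big(\bar A+(1+\theta)I\big),\qquad S_T=bc^\top(2I-M),
\end{gathered}
\end{equation}
and let the other coefficients be zero. These coefficients define a game. With $L:=M+\lambda E+(\lambda-1)I$, its determinant is
\begin{equation}\label{eq:det}
D(\lambda,T)=e^{-T\tr L}\Big(1+\lambda c^\top\big(e^{2(\lambda-1)T}e^{T(M+\lambda E)}-I\big)b\Big).
\end{equation}
If $\theta\to0$ with $n$ and $b$ fixed, $M,E=O(\theta^2)$ and $c\to0$, then the game tends to the reference game.
\end{lemma}

\begin{proof}
The matrix $2I-M$ is invertible because its symmetric part is positive definite. Also $\bar Q-NN^\top=I-M-M^\top\succ0$, so \eqref{eq:convex} holds.

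Put $\rho:=\eta-\xi$ and $K:=L+(\lambda-1)I$. Then $\upsilon=-(1+\theta)\xi-\rho$ and $I+\lambda\bar B=-K(2I-M)^{-1}$. The first equation of \eqref{eq:mean} becomes
\[
\dot\xi=L\xi+K(2I-M)^{-1}\rho .
\]
Adding the first two equations of \eqref{eq:mean} and using $A+A^\top+\bar Q=(1+\theta)^2I$, we find
\[
-\dot\rho=A^\top\rho+(1+\theta-\lambda)\big((1+\theta)\xi+\upsilon\big)=\big(M^\top+(\lambda-1)I\big)\rho .
\]
The terminal value $\rho_T=-\lambda S_T\xi_T$ is a multiple of $b$, and $M^\top b=0$. Hence $\rho_{T-s}=-\lambda e^{(\lambda-1)s}S_T\xi_T$. Variation of constants gives
\[
\xi_T=e^{TL}\xi_0-\lambda\int_0^Te^{sK}K\,ds\;(2I-M)^{-1}S_T\xi_T ,
\]
that is,
\[
X(T)=e^{-TL}\Big(I+\lambda(e^{TK}-I)(2I-M)^{-1}bc^\top(2I-M)\Big).
\]
Since $K$ commutes with $M$, the identity $\det(I+uw^\top)=1+w^\top u$ yields \eqref{eq:det}.

For the last claim, $I+\bar B=-(M+E)(2I-M)^{-1}=O(\theta^2)$. Thus $\bar R\to0$, $\bar A\to0$ and $S\to I$. The other limits are immediate.
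\end{proof}

It remains to choose the exponential polynomial in \eqref{eq:det}. The next definition lists the properties we need.

\begin{definition}
Let $k\ge2$ and $U_0\subset U\subset(1,\infty)$. For $f:\R^2\to\R$ put
\[
\Phi(\mu,s):=\mu\,e^{k(\mu-1)s}f(s,\mu s).
\]
We call $f$ a \emph{$k$-test function of order $n$ for $(U_0,U)$} if the following hold.
\begin{enumerate}
\item[(T1)] $f(s,t)=c_0^\top e^{sM_0+tM_1}b$, where $M_0,M_1$ are commuting $n\times n$ matrices, $b=(1,0,\dots,0)^\top$ and $M_0^\top b=0$.
\item[(T2)] There is $C$ such that $|f(s,t)|\le Cse^{s+|t|}$ for all $s\ge0$ and $t\in\R$.
\item[(T3)] $\Phi$ is bounded below on $\big([0,\infty)\setminus U\big)\times[0,\infty)$.
\item[(T4)] $\inf_{s\ge0}\Phi(\mu,s)=-\infty$ for every $\mu\in U_0$.
\end{enumerate}
It is \emph{rational} if $M_0,M_1,c_0$ are rational.
\end{definition}

Suppose that $f$ is such a function with $k=2/\theta^2$, and that $\theta^2(M_0+M_0^\top)\prec I$. Apply Lemma \ref{lem:det} to
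\begin{equation}\label{eq:choice}
M=\theta^2M_0,\qquad E=\theta^2M_1,\qquad c=\delta c_0,\qquad\delta>0 .
\end{equation}
By (T2), $c_0^\top b=f(0,0)=0$. Therefore
\[
D(\lambda,T)=e^{-T\tr L}\big(1+\delta\,\Phi(\lambda,\theta^2T)\big).
\]
By (T3) and (T4), every sufficiently small $\delta>0$ gives a game with
\begin{equation}\label{eq:sandwich}
U_0\subset\cZ^-\subset\cZ\subset U .
\end{equation}

\subsection{Real Coefficients in Dimension Eight}

\begin{lemma}\label{lem:real}
Let $k\ge2$, $r:=k/(k-1)$, and let $U\subset(r,\infty)$ be open and non-empty. There are $\alpha,\beta\in(0,1)$ such that
\begin{equation}\label{eq:freal}
f(s,t)=\sin^2(\pi s)+\sin^2(\pi\alpha s)-e^{-t}\sin^2(\pi\beta s)
\end{equation}
is a $k$-test function of order $8$ for $(U,U)$. The entries of $M_0,M_1,c_0$ can be taken to be at most $2\pi$ in absolute value.
\end{lemma}

The proof is given in Appendix \ref{app:real}.

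\begin{theorem}\label{thm:real}
Let $U\subset(1,\infty)$ be any open set. There are games with $n=m=8$, arbitrarily close to the reference game, such that
\[
\cZ=\cZ^-=U .
\]
Consequently, every open subset of $(0,\infty)$ that is bounded away from $0$ is the set $\cZ$ of a game of dimension eight.
\end{theorem}

\begin{remark}
Together with Theorem \ref{thm:nec}, this classifies the sets $\cZ$ up to countable sets. The mechanism can be seen in \eqref{eq:freal}. Only the rare times at which the first two terms are exponentially small matter. At each such time, the size of the third sine sets a lower bound on the sensitivities that fail, and its ratio to the first two sets an upper bound. Each of these times therefore contributes one interval to $\cZ$, and $\alpha,\beta$ determine which. We do not know the smallest dimension in which the theorem holds.
\end{remark}

\begin{proof}
If $U$ is empty, take the reference game. Otherwise let $\theta>0$ be small, $k=2/\theta^2$ and $r=k/(k-1)$. Apply Lemma \ref{lem:real} to $rU$. The resulting $M_0,M_1,c_0$ are bounded independently of $\theta$, so the choice \eqref{eq:choice} is allowed. For small $\delta\in(0,\theta)$, \eqref{eq:sandwich} gives $\cZ=\cZ^-=rU$. Rescaling by $r$ gives $\cZ=\cZ^-=U$. As $\theta\to0$ we have $r\to1$, so these games tend to the reference game by Lemma \ref{lem:det}. The last statement follows by one more rescaling.
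\end{proof}

\subsection{Rational Coefficients and the Critical Sensitivity}

The numbers $\alpha$ and $\beta$ contain infinitely much information. One might hope that games given by finitely many rational numbers behave better. The next lemma shows that they do not.

\begin{lemma}\label{lem:rat}
Let $U\subset(1,\infty)$ be effectively open. There are a dense subset $U_0$ of $U$ and a function $f$ which is a rational $k$-test function for $(U_0,U)$ for every $k\ge2$.
\end{lemma}

The proof is given in Appendix \ref{app:rat}.

\begin{theorem}\label{thm:rat}
Let $U\subset(1,\infty)$ be effectively open. For some $n$ there are rational games with $m=n$, arbitrarily close to the reference game, such that
\begin{equation}\label{eq:dense}
\cZ^-\subset\cZ\subset U\subset\overline{\cZ^-}.
\end{equation}
Consequently, every effectively open subset of $(0,\infty)$ that is bounded away from $0$ satisfies \eqref{eq:dense} for some rational game.
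\end{theorem}

\begin{proof}
Take $f$ from Lemma \ref{lem:rat}. It does not depend on $k$. Use \eqref{eq:choice} with small rational numbers $0<\delta<\theta$. The coefficients \eqref{eq:game} are then rational, and they tend to those of the reference game as $\theta\to0$. The inclusions \eqref{eq:dense} follow from \eqref{eq:sandwich}. For the last statement, rescale by a rational number.
\end{proof}

\begin{corollary}\label{cor:crit}
\leavevmode
\begin{enumerate}
\item Every upper semicomputable number $a>0$ is the critical sensitivity of a rational game. The finite values of $\inf\cZ^-$ over all rational games are exactly these numbers.
\item There is a rational game whose critical sensitivity is not computable. For this game, let $\mathcal C$ be any non-empty recursively enumerable set of rationals $q\ge 0$ such that the game is globally solvable at all $\lambda\in[0,q]$. Then $\sup\mathcal C<\lambda^*$.
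\end{enumerate}
\end{corollary}

\begin{remark}
Part 2 applies to any sufficient condition whose validity on $[0,q]$ can be certified by a finite computation. This includes singular value bounds and any effective hierarchy of matrix inequalities. The converse in Part 1 is stated for $\inf\cZ^-$ only, because we do not know how to detect zeros of $D$ without a change of sign. In our games $\inf\cZ^-=\lambda^*$. The dimension in Theorem \ref{thm:rat} is large, and we have not estimated it.
\end{remark}

\begin{proof}
The interval $(a,\infty)$ is effectively open, and \eqref{eq:dense} gives $\lambda^*=\inf\cZ^-=a$. Conversely, by Theorem \ref{thm:nec}, a finite value of $\inf\cZ^-$ is positive and upper semicomputable.

For Part 2, let $\mathcal H$ be a recursively enumerable, non-recursive set of positive integers, and take $a=2-\sum_{j\in\mathcal H}4^{-j}$. This number is upper semicomputable. It is not computable, since its digits determine $\mathcal H$. The number $\sup\mathcal C$ is lower semicomputable and at most $a$, so it is less than $a$.
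\end{proof}

\section{The Tracking Model and Its Finite-Player Games}\label{sec:track}

The games \eqref{eq:game} use the mean control and a cross term. Neither is essential. We call a game a \emph{tracking game} if $m=n$ and
\[
dx_t=(Ax_t+v_t)\,dt+\sigma\,dW_t,\qquad
J(v)=\frac12\E\Big[\int_0^T|v_t|^2+|x_t-\lambda S\xi_t|^2_{\bar Q}\,dt+|x_T-\lambda S_T\xi_T|^2\Big],
\]
with $\bar Q\succ0$.

\begin{theorem}\label{thm:track}
Let $U\subset(0,\infty)$ be open and bounded away from $0$. There is a tracking game of dimension $16$ with $\cZ=\cZ^-=U$. If $U$ is effectively open, there is also a rational tracking game, of some dimension, that satisfies \eqref{eq:dense}.
\end{theorem}

\begin{remark}
Replace $\xi_t$ by the empirical mean of finitely many players. Following \cite{HZ}, call this sequence of games \emph{asymptotically solvable} on $[0,T]$ if, for all large populations, the feedback Nash Riccati system has a solution on $[0,T]$ whose matrices are uniformly bounded in the entrywise $\ell^1$ norm. By \cite[Theorem 5]{HZ}, this holds if and only if \eqref{eq:ric} is solvable on $[0,T]$; our $\Gamma$ is their $\Lambda_1+\Lambda_2$. So for any closed set $F\subset[0,\infty)$ containing a neighbourhood of $0$, there is a sixteen-dimensional model that is asymptotically solvable on every horizon exactly when $\lambda\in F$.
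\end{remark}

\begin{proof}
If $U$ is empty, take $A=S=S_T=0$ and $\bar Q=I$. Otherwise we may assume, after a rational rescaling, that $U\subset(4,\infty)$. The set $\sqrt U\subset(2,\infty)$ is open, and it is effectively open if $U$ is. Let $\varepsilon>0$ be small and rational, and put $k=2/\varepsilon$. Take a $k$-test function for $\sqrt U$ from Lemma \ref{lem:real} or Lemma \ref{lem:rat}. Put $M=\varepsilon M_0$, $J=\varepsilon M_1+2I$, $c=\delta c_0$, and
\[
A=\begin{pmatrix}M&\varepsilon I\\0&M\end{pmatrix},\quad
\mathbf E=\begin{pmatrix}0&0\\ \varepsilon^{-1}J^2&0\end{pmatrix},\quad
\mathbf b=\begin{pmatrix}0\\ b\end{pmatrix},\quad
\mathbf c^\top=\big(\varepsilon^{-1}c^\top J(M-2I),\ c^\top J\big).
\]
Then $\mathbf E^2=0$, $\mathbf E\mathbf b=0$ and $A^\top\mathbf b=0$. With $\mathbf F:=A-I$, define
\[
\bar Q=I-A-A^\top,\qquad S=-\bar Q^{-1}(\mathbf F^\top\mathbf E+\mathbf E\mathbf F),\qquad S_T=\mathbf E-\mathbf b\mathbf c^\top .
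\]
We have $\bar Q\succ0$ for small $\varepsilon$. In the variable $\rho:=\eta-\xi+\lambda\mathbf E\xi$, and because $\mathbf E^2=0$, the system \eqref{eq:mean} reads
\[
\dot\xi=(\mathbf F+\lambda\mathbf E)\xi-\rho,\qquad-\dot\rho=(\mathbf F^\top+\lambda\mathbf E)\rho,\qquad\rho_T=\lambda\mathbf b\mathbf c^\top\xi_T .
\]
Hence $\rho_{T-s}=\lambda e^{-s}\mathbf b\mathbf c^\top\xi_T$. As in Lemma \ref{lem:det}, we obtain
\[
e^{T\tr\mathbf F}D(\lambda,T)=1+\lambda\int_0^Te^{-2s}\mathbf c^\top e^{s(A+\lambda\mathbf E)}\mathbf b\,ds .
\]
Let $\mu=\sqrt\lambda$ and $\Sigma(s)=\sum_{j\ge0}\lambda^jJ^{2j}s^{2j+1}/(2j+1)!$, so that $\mu J\Sigma(s)=\sinh(s\mu J)$. Since $M$ and $J$ commute, the two blocks of $e^{s(A+\lambda\mathbf E)}\mathbf b$ are $\varepsilon e^{sM}\Sigma(s)b$ and $e^{sM}\Sigma'(s)b$. The integrand is therefore the derivative of $c^\top Je^{s(M-2I)}\Sigma(s)b$, and
\[
e^{T\tr\mathbf F}D(\lambda,T)=1+\mu c^\top e^{T(M-2I)}\sinh(T\mu J)b
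=1+\frac\delta2\big(\Phi(\mu,\varepsilon T)+\Phi(-\mu,\varepsilon T)\big).
\]
By (T2), $|\Phi(-\mu,s)|\le C\mu s\,e^{-(k-1)(\mu+1)s}\le C$ for $\mu,s\ge0$. For small rational $\delta>0$, (T3) now gives $\cZ\subset U$, and (T4) gives $\mu^2\in\cZ^-$ for all $\mu\in U_0$. Here $U_0=\sqrt U$ in the real case, and $U_0$ is dense in $\sqrt U$ in the rational case.
\end{proof}

\section{The Symmetric Case}\label{sec:sym}

The mean system of a mean field type control problem is symmetric, see \cite[Section 5]{BLY}. We record that games with this structure show none of the behaviour above. The criterion is the classical dissipativity argument of Willems \cite{Wil}; we include its proof for the comparison.

\begin{theorem}
Let $\Lambda_s$ be the set of $\lambda\in\Lambda$ at which $\widetilde{\mathsf A}=\mathsf A^\top$, the matrices $\mathsf W,\mathsf Q,\mathsf G$ are symmetric, and $\mathsf W\succ0$. For $\lambda\in\Lambda_s$, the game is globally solvable if and only if there is a symmetric $\Pi$ with
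\begin{equation}\label{eq:lmi}
\Pi\preceq\mathsf G,\qquad\mathcal R(\Pi):=\Pi\mathsf A+\mathsf A^\top\Pi-\Pi\mathsf W\Pi+\mathsf Q\succeq0 .
\end{equation}
Hence $\cZ\cap\Lambda_s$ is a finite union of intervals and points. For a rational game, its boundary points are algebraic and can be computed from the coefficients.
\end{theorem}

\begin{proof}
For a path with $\dot\xi=\mathsf A\xi+u$, put $\ell=\xi^\top\mathsf Q\xi+|u|^2_{\mathsf W^{-1}}$. For a constant symmetric $\Pi$,
\begin{equation}\label{eq:square}
\frac d{dt}(\xi^\top\Pi\xi)+\ell=\xi^\top\mathcal R(\Pi)\xi+|u+\mathsf W\Pi\xi|^2_{\mathsf W^{-1}} .
\end{equation}
Assume \eqref{eq:lmi}. Take a solution of \eqref{eq:mean} with $\xi_0=0$, so that $u=-\mathsf W\eta$. Differentiating $\xi^\top\eta$ gives $\int_0^T\ell\,dt+\xi_T^\top\mathsf G\xi_T=0$. Integrating \eqref{eq:square} then gives $u=-\mathsf W\Pi\xi$. Thus $\xi=0$ and $\eta=0$.

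Conversely, suppose that \eqref{eq:ric} is solvable for every $T$. Its solution is symmetric by uniqueness. Completing the square with $\Gamma_t$ shows that $\int_0^T\ell\,dt\ge-x^\top\mathsf Gx$ for every path from $0$ to $x$. The infimum $V_T(x)$ of this integral is thus a quadratic form. It is non-increasing in $T$, because a path can wait at $0$. Its limit is $V(x)=-x^\top\Pi x$ with $\Pi\preceq\mathsf G$. Concatenating paths gives $V(\xi_h)\le V(\xi_0)+\int_0^h\ell\,dt$. So the left side of \eqref{eq:square} is always non-negative, and the choice $u=-\mathsf W\Pi\xi$ gives $\mathcal R(\Pi)\succeq0$.

The remaining claims follow from the Tarski--Seidenberg theorem.
\end{proof}

\begin{appendices}

\section{Facts from Number Theory}\label{app:facts}

We write $\|x\|$ for the distance from $x$ to $\Z$, so that $2\|x\|\le|\sin\pi x|\le\pi\|x\|$. We use three classical results.

\begin{enumerate}
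\item[(F1)] \emph{Continued fractions} \cite{Khi}. Any sequence of positive integers $(d_j)_{j\ge1}$ is the sequence of partial quotients of an irrational $\alpha\in(0,1)$. Its convergents $p_j/q_j$ satisfy $q_0=1$, $q_1=d_1$, $q_{j+1}=d_{j+1}q_j+q_{j-1}$, and
\[
\frac1{2q_{j+1}}<|q_j\alpha-p_j|<\frac1{q_{j+1}} .
\]
By Legendre's theorem, if $q\ge1$ and $\|q\alpha\|<1/(2q)$, then $q=\ell q_j$ and $\|q\alpha\|=\ell|q_j\alpha-p_j|$ for some $j$ and some integer $\ell\ge1$.
\item[(F2)] \emph{Dirichlet's unit theorem} \cite{BS}. Let $\zeta_1$ be an algebraic integer of degree $d\ge2$ whose conjugates $\zeta_1,\dots,\zeta_d$ are all real. The logarithmic image of the units of $\Z[\zeta_1]$ is a lattice in the hyperplane $\{\sum x_i=0\}$. It meets the open cone $\{x_i<0\text{ for }i\ge2\}$. Squaring such a unit, we get $u\in\Z[X]$ with
\[
u(\zeta_1)>1,\qquad0<u(\zeta_i)<1\quad(i\ge2),\qquad\prod_iu(\zeta_i)=1 .
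\]
\item[(F3)] \emph{The Davis--Putnam--Robinson--Matiyasevich theorem} \cite{Mat}. Every recursively enumerable subset of $\Z^2$ is the projection of the set of integer zeros of a polynomial with integer coefficients.
\end{enumerate}

\section{Proofs of Statements in Section \ref{sec:main}}

Both proofs verify (T1) in the same way. Let $\mathbb F$ be $\Q$ or $\R$. Let $V$ be an $n$-dimensional $\mathbb F$-vector space of entire functions of $(s,t)$ with Taylor coefficients in $\mathbb F$. Suppose that $V$ contains $1$ and is stable under $\partial_s$ and $\partial_t$. Choose a basis $\phi=(\phi_1,\dots,\phi_n)^\top$ with $\phi_1=1$ and $\phi_j(0,0)=0$ for $j\ge2$, and write
\[
\partial_s\phi=M_0\phi,\qquad\partial_t\phi=M_1\phi .
\]
These matrices have entries in $\mathbb F$. They commute because mixed derivatives agree, and the first row of $M_0$ is zero. Moreover $\phi=e^{sM_0+tM_1}b$. So every $f\in V$ satisfies (T1) over $\mathbb F$, with order $n$.

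\subsection{Proof of Lemma \ref{lem:real}}\label{app:real}

\begin{proof}
For any $\alpha,\beta\in(0,1)$, property (T2) is clear. Property (T1) and the bound on the entries follow from the basis
\begin{gather*}
1,\quad1-\cos2\pi s,\quad\sin2\pi s,\quad1-\cos2\pi\alpha s,\quad\sin2\pi\alpha s,\\
e^{-t}-1,\quad e^{-t}(1-\cos2\pi\beta s),\quad e^{-t}\sin2\pi\beta s .
\end{gather*}
Put $f_1(s)=\sin^2\pi s+\sin^2\pi\alpha s$ and $f_2(s)=\sin^2\pi\beta s$. Since $k(\mu-1)-\mu=(k-1)(\mu-r)$,
\begin{equation}\label{eq:Phi}
\Phi(\mu,s)=\mu\,e^{(k-1)(\mu-r)s}\big(e^{\mu s}f_1(s)-f_2(s)\big).
\end{equation}
Note that $1<r\le2$.

\medskip\noindent\textbf{Step 1: choice of $\alpha$ and $\beta$.}
Consider the non-degenerate compact intervals in $U$ with rational endpoints and length at most $\frac12$. List them as $[a_j,a_j']$, $j\ge1$, so that each occurs infinitely often and
\begin{equation}\label{eq:slow}
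a_j'\le j,\qquad[a_j-1/j,\ a_j'+1/j]\subset U\qquad\text{for all large }j .
\end{equation}
To obtain such a list, start from any list in which each interval occurs infinitely often. Then replace each term that violates the two conditions by one fixed interval of the family. Put
\[
\kappa_j:=\tfrac12(k-1)(a_j-r)>0,\qquad\kappa_j':=\kappa_j+\tfrac12a_j' .
\]

Let $q_1=10$. For $q\ge10$ we have $e^{q/2}\ge8q$, and $\kappa'_j>\frac12$. So the partial quotients can be chosen successively with $e^{\kappa_j'q_j}\le q_{j+1}\le2e^{\kappa_j'q_j}$. This defines $\alpha$, and (F1) gives
\begin{equation}\label{eq:alpha}
\tfrac14e^{-\kappa_j'q_j}\le|q_j\alpha-p_j|\le e^{-\kappa_j'q_j}\qquad(j\ge1).
\end{equation}

Next consider intervals of the form
\[
I_j=q_j^{-1}\big[\,l_j+\tfrac14e^{-\kappa_jq_j},\ l_j+\tfrac12e^{-\kappa_jq_j}\big],\qquad l_j\in\Z,\quad l_1=0 .
\]
Since $q_{j+1}\ge8q_je^{\kappa_jq_j}$, the length of $I_j$ is at least $2/q_{j+1}$. We can thus choose $l_{j+1}$ with $I_{j+1}\subset I_j$. The common point $\beta\in(0,1)$ satisfies
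\begin{equation}\label{eq:beta}
\tfrac14e^{-\kappa_jq_j}\le\|q_j\beta\|\le\tfrac12e^{-\kappa_jq_j}\qquad(j\ge1).
\end{equation}

\noindent\textbf{Step 2: proof of (T4).}
Let $\mu\in U$. Choose an interval $[a,a']$ of the family with $a<\mu<a'$, and let $j\to\infty$ along its occurrences in the list. At $s=q_j$, the estimates \eqref{eq:alpha} and \eqref{eq:beta} give
\[
f_2(s)\ge\tfrac14e^{-(k-1)(a-r)s},\qquad e^{\mu s}f_1(s)\le\pi^2e^{-(a'-\mu)s}e^{-(k-1)(a-r)s}.
\]
By \eqref{eq:Phi}, $\Phi(\mu,q_j)\le-\mu\big(\frac14-o(1)\big)e^{(k-1)(\mu-a)q_j}\to-\infty$.

\medskip\noindent\textbf{Step 3: proof of (T3) for large $s$.}
We show that there is $s_0$ such that $\mu\ge0$, $s\ge s_0$ and $\Phi(\mu,s)<-2$ imply $\mu\in U$. By \eqref{eq:Phi}, the inequality $\Phi(\mu,s)<-2$ implies
\begin{equation}\label{eq:two}
f_1(s)<e^{-\mu s}f_2(s),\qquad\mu\,e^{(k-1)(\mu-r)s}f_2(s)>2 .
\end{equation}
The second inequality forces $\mu>r>1$. Let $q$ be an integer nearest to $s$. Both $|s-q|$ and $\|\alpha s\|$ are at most $\frac12\sqrt{f_1(s)}$, so
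\[
\|q\alpha\|\le\sqrt{f_1(s)}<e^{-s/2}.
\]
For large $s$, (F1) gives $q=\ell q_j$ and $\|q\alpha\|=\ell|q_j\alpha-p_j|$. In particular $|q_j\alpha-p_j|<e^{-s/2}$, so $j\to\infty$ as $s\to\infty$, uniformly in $\mu$. Furthermore,
\[
\sqrt{f_2(s)}\le\pi\|q\beta\|+\pi|s-q|\le\pi\ell\|q_j\beta\|+\tfrac\pi2e^{-s/2}\sqrt{f_2(s)} .
\]
For large $s$ the last term can be absorbed on the left. By \eqref{eq:alpha} and \eqref{eq:beta} we obtain
\[
\sqrt{f_1(s)}\ge\tfrac14\ell e^{-\kappa_j'q_j},\qquad\sqrt{f_2(s)}\le\pi\ell e^{-\kappa_jq_j}.
\]
Insert these bounds in \eqref{eq:two} and take logarithms:
\[
\mu s\le a_j'q_j+2\log(4\pi),\qquad(k-1)(\mu-r)s\ge(k-1)(a_j-r)q_j-\log(\pi^2\mu\ell^2).
\]
Since $|s-\ell q_j|\le\frac12$, the first inequality and \eqref{eq:slow} show that $\mu\ell=O(j)$. Both $\mu$ and $\ell$ are at least $1$, so each is $O(j)$. Dividing by $q_j$, we get
\begin{equation}\label{eq:window}
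\mu\ell\le a_j'+O(j/q_j),\qquad(\mu-r)\ell\ge a_j-r-O(j/q_j),
\end{equation}
with absolute implied constants. Subtraction gives $r(\ell-1)\le\frac12+O(j/q_j)$. Hence $\ell=1$ for large $j$. Now \eqref{eq:window} places $\mu$ within $O(j/q_j)$ of $[a_j,a_j']$. As $q_j/j^2\to\infty$, \eqref{eq:slow} gives $\mu\in U$.

\medskip\noindent\textbf{Step 4: proof of (T3) for $s\le s_0$.}
If $0\le s\le\frac12$, then $f_2(s)\le\sin^2\pi s\le f_1(s)$, and so $\Phi\ge0$. On $[\frac12,s_0]$ the function $f_1$ has a positive minimum, because $\alpha$ is irrational. There $\Phi(\mu,s)\ge0$ for all $\mu$ beyond a fixed bound. On the remaining compact set, $\Phi$ is bounded by continuity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rat}}\label{app:rat}

\begin{proof}
The set
\[
\mathcal S:=\big\{(p,q)\in\Z^2:\ q\ge1,\ [(p-1)/q,(p+1)/q]\subset U\big\}
\]
is recursively enumerable, since a compact interval in $U$ is covered by finitely many of the intervals that define $U$. By (F3) there is $\mathsf F\in\Z[y_2,\dots,y_{d-1}]$ such that
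\[
(y_2,y_3)\in\mathcal S\iff\mathsf F(y_2,\dots,y_{d-1})=0\ \text{ for some }y_4,\dots,y_{d-1}\in\Z .
\]
We view $\mathsf F$ as a function of $y=(y_0,\dots,y_{d-1})$ which does not depend on $y_0,y_1$. After adding unused variables, we may assume that $2d+1$ is prime. Then $\zeta_1:=2\cos(2\pi/(2d+1))$ is an algebraic integer of degree $d$, with real conjugates $\zeta_1,\dots,\zeta_d$. Identify $y\in\Z^d$ with the polynomial $y(X)=\sum y_jX^j$, and put
\[
U_0:=\big\{y(\zeta_1):\ y\in\Z^d,\ \mathsf F(y)=0,\ |y_3\,y(\zeta_1)-y_2|\le\tfrac13\big\}.
\]

By the definition of $\mathcal S$, we have $U_0\subset U$. Every rational point of $U$ can be written as $y_2/y_3$ with $(y_2,y_3)\in\mathcal S$, by using a large enough denominator. Complete this pair to a zero of $\mathsf F$. Since $\Z+\Z\zeta_1$ is dense in $\R$, the free coordinates $y_0,y_1$ can bring $y(\zeta_1)$ arbitrarily close to $y_2/y_3$. Thus $U_0$ is dense in $U$.

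\medskip\noindent\textbf{Step 1: a test on lattice points.}
Put $\omega(\zeta)=(1,\zeta,\dots,\zeta^{d-1})^\top$. Let $\mathsf C$ be the integer companion matrix with $\mathsf C\omega(\zeta_i)=\zeta_i\omega(\zeta_i)$ for all $i$. For $z\in\R^d$, let $\mathsf K(z)$ be the matrix with columns $z,\mathsf Cz,\dots,\mathsf C^{d-1}z$. For $\mathbf e=\pm(0,\dots,0,1)^\top$, the matrix $\mathsf K(\mathbf e)$ is anti-triangular with determinant $\pm1$. Write $\mathbf e=\sum_i\gamma_i\omega(\zeta_i)$. Since $\mathsf K(\mathbf e)$ is invertible, $\gamma_1\ne0$, and we choose the sign of $\mathbf e$ so that $\gamma_1>0$. Define
\[
\Delta(z):=\frac{\det\mathsf K(z)}{\det\mathsf K(\mathbf e)},\qquad
Y(z,z'):=\frac{\adj(\mathsf K(z))\,z'}{\det\mathsf K(\mathbf e)},\qquad
\widehat{\mathsf F}:=\Delta^{\deg\mathsf F}\,\mathsf F(Y/\Delta).
\]
These are homogeneous polynomials in $(z,z')$ with integer coefficients. The degree of $\Delta$ and of the components $Y_0,\dots,Y_{d-1}$ is $d$. Choose a rational $\varrho$ with $\tau:=\varrho(2\pi)^d\in[1,\frac32]$, and set
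\[
\Psi(s,t,z,z'):=s^2\Big[\big(\varrho\Delta(z)-1\big)^2+\widehat{\mathsf F}(z,z')^2-1\Big]+\varrho^2\big(tY_3(z,z')-sY_2(z,z')\big)^2 .
\]
This polynomial has rational coefficients, and $\Psi\ge-s^2$ everywhere.

Let $\mathbf m,\mathbf m'\in\Z^d$, and evaluate $\Psi$ at $(s,\mu s,2\pi\mathbf m,2\pi\mathbf m')$. If $\Delta(\mathbf m)\ne1$, then $|\tau\Delta(\mathbf m)-1|\ge1$, and $\Psi\ge0$. Suppose that $\Delta(\mathbf m)=1$, and put $y=Y(\mathbf m,\mathbf m')\in\Z^d$. If $\mathsf F(y)\neq0$, then $|\widehat{\mathsf F}|\ge1$ at this point, and again $\Psi\ge0$. If $\mathsf F(y)=0$, then $(y_2,y_3)\in\mathcal S$ and
\begin{equation}\label{eq:hit}
\Psi(s,\mu s,2\pi\mathbf m,2\pi\mathbf m')=s^2\big[(\tau-1)^2-1+\tau^2(y_3\mu-y_2)^2\big].
\end{equation}
In this last case, $\mu\notin U$ implies $|y_3\mu-y_2|>1$. Altogether,
\begin{equation}\label{eq:sound}
\Psi(s,\mu s,2\pi\mathbf m,2\pi\mathbf m')\ge0\qquad\text{for all }\mu\notin U,\ s\in\R,\ \mathbf m,\mathbf m'\in\Z^d .
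\end{equation}

\noindent\textbf{Step 2: lattice points near a line.}
Fix $u$ as in (F2), and $\gamma>0$ such that $u(\zeta_i)\le u(\zeta_1)^{-\gamma}$ for $i\ge2$. Let $\mu=y(\zeta_1)\in U_0$, with $y$ as in the definition of $U_0$. For $l\ge1$ put
\[
\mathbf m_l:=u(\mathsf C)^l\mathbf e,\qquad\mathbf m_l':=y(\mathsf C)\mathbf m_l=\mathsf K(\mathbf m_l)y,\qquad s_l:=2\pi\gamma_1u(\zeta_1)^l .
\]
We have $\mathsf K(\mathbf m_l)=u(\mathsf C)^l\mathsf K(\mathbf e)$ and $\det u(\mathsf C)=1$. Hence $\Delta(\mathbf m_l)=1$ and $Y(\mathbf m_l,\mathbf m_l')=y$. By \eqref{eq:hit},
\begin{equation}\label{eq:complete}
\Psi(s_l,\mu s_l,2\pi\mathbf m_l,2\pi\mathbf m_l')\le s_l^2\big(\tfrac14-1+\tfrac14\big)=-\tfrac12s_l^2 .
\end{equation}
Moreover $s_l\to\infty$. Expanding $\mathbf m_l$ and $\mathbf m'_l$ in the eigenvectors $\omega(\zeta_i)$ gives
\begin{equation}\label{eq:near}
|s_l\omega(\zeta_1)-2\pi\mathbf m_l|+|\mu s_l\omega(\zeta_1)-2\pi\mathbf m_l'|=O(s_l^{-\gamma}).
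\end{equation}
The implied constant depends on $y$, but the exponent $\gamma$ does not.

\medskip\noindent\textbf{Step 3: approximate rounding.}
Let $\nu=\deg\Psi$, and fix an integer $h$ with $h\gamma>\nu$. Let $a$ be the Taylor polynomial of $\arcsin$ of degree $2h-1$. It has rational coefficients. Put
\[
\rd(x):=x-a(\sin x).
\]
If $x=2\pi j+\epsilon$ with $j\in\Z$ and $|\epsilon|\le\pi$, then $\rd(x)-2\pi j=\epsilon-a(\sin\epsilon)=O(|\epsilon|^{2h})$. Also $1-\cos\epsilon\ge2\epsilon^2/\pi^2$. Therefore
\begin{equation}\label{eq:round}
|\rd(x)-2\pi j|\le C_1(1-\cos x)^h
\end{equation}
for a constant $C_1$ independent of $x$. For real $\zeta$ define
\[
z_\zeta(s):=\big(\rd(\zeta^js)\big)_{j=0}^{d-1},\qquad
\mathcal E_\zeta(s,t):=(1+s^2+t^2)^\nu\sum_{j=0}^{d-1}\Big[(1-\cos\zeta^js)^h+(1-\cos\zeta^jt)^h\Big].
\]
Given $(s,t)\in\R^2$, let $\mathbf m$ and $\mathbf m'$ be integer vectors nearest to $s\omega(\zeta_1)/2\pi$ and $t\omega(\zeta_1)/2\pi$. The points $(z_{\zeta_1}(s),z_{\zeta_1}(t))$ and $2\pi(\mathbf m,\mathbf m')$ both have norm $O(1+|s|+|t|)$. By \eqref{eq:round} and the mean value theorem, there is a positive integer $C_2$ such that, for all $(s,t)$,
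\begin{equation}\label{eq:error}
\big|\Psi\big(s,t,z_{\zeta_1}(s),z_{\zeta_1}(t)\big)-\Psi(s,t,2\pi\mathbf m,2\pi\mathbf m')\big|\le C_2\,\mathcal E_{\zeta_1}(s,t).
\end{equation}

\noindent\textbf{Step 4: a function with rational Taylor coefficients.}
By interpolation and approximation, choose $\psi\in\Q[X]$ with $0\le\psi(\zeta_1)\le\frac14$ and $\psi(\zeta_i)\ge2$ for $i\ge2$. Define
\[
g_\zeta(s,t):=\Psi\big(s,t,z_\zeta(s),z_\zeta(t)\big)+C_2\,\mathcal E_\zeta(s,t)+\psi(\zeta)s^2,\qquad
f(s,t):=s\prod_{i=1}^dg_{\zeta_i}(s,t).
\]
Since $\Psi\ge-s^2$, we have $g_{\zeta_i}\ge s^2$ for $i\ge2$.

If $\mu\notin U$, then $g_{\zeta_1}(s,\mu s)\ge0$ by \eqref{eq:sound} and \eqref{eq:error}. Hence $f(s,\mu s)\ge0$ for $s\ge0$, which gives (T3) for every $k$.

Now let $\mu\in U_0$. By \eqref{eq:near}, for large $l$ the nearest integer vectors at $(s_l,\mu s_l)$ are $\mathbf m_l$ and $\mathbf m_l'$, and
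\[
\mathcal E_{\zeta_1}(s_l,\mu s_l)=O\big(s_l^{2\nu-2h\gamma}\big)\to0 .
\]
By \eqref{eq:complete} and \eqref{eq:error}, $g_{\zeta_1}(s_l,\mu s_l)\le-\frac14s_l^2+o(1)$. Hence $f(s_l,\mu s_l)\to-\infty$. Since $\mu>1$, this gives (T4) for every $k$. Property (T2) holds because each $g_{\zeta_i}$ has polynomial growth on $\R^2$.

Finally, each Taylor coefficient of $g_\zeta$ at the origin is a polynomial in $\zeta$ over $\Q$. So each Taylor coefficient of $f$ is a symmetric polynomial in $\zeta_1,\dots,\zeta_d$ over $\Q$, and is therefore rational. The function $f$ is a polynomial in $s$, $t$ and finitely many sines and cosines of multiples of $s$ and $t$. Hence $1$, $f$ and all partial derivatives of $f$ span a finite-dimensional real space. Power series with rational coefficients that are linearly dependent over $\R$ are linearly dependent over $\Q$. So the $\Q$-span of these functions is finite-dimensional too, and (T1) holds over $\Q$.
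\end{proof}

\section{Comparison with Some Existing Works}

\subsection{Comparison with \cite{BLY}}\label{app:BLY}

Theorems 3.3 and 3.4 of \cite{BLY} give global solvability under the condition
\begin{equation}\label{eq:BLY}
K_1>0,\qquad K_2>0,\qquad K_3+K_4+2K_2K_5<2K_1K_2 .
\end{equation}
The constants $K_i$ are defined through extreme eigenvalues and singular values. They depend continuously on $\lambda$ and on the coefficients. For the reference game,
\[
K_1=K_2=1-\lambda,\qquad K_3=K_4=K_5=0 .
\]
So for any $\lambda_0<1$, the games of Theorems \ref{thm:real} and \ref{thm:rat} with $U\subset(1,\infty)$ can be chosen to satisfy \eqref{eq:BLY} for all $\lambda\in[0,\lambda_0]$. For a general non-empty $U$, rescale by a rational number so that $\inf U$ is just above $1$. Then \eqref{eq:BLY} holds up to any prescribed fraction, less than one, of $\lambda^*$.

For these games the condition of \cite{BLY} is therefore as close to optimal as one wishes. Still, the solvability set just beyond it is arbitrary in the sense of Theorem \ref{thm:real}, and in Corollary \ref{cor:crit} no algorithm closes the remaining gap.

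\subsection{Comparison with the Continuous Skolem Problem}

The Continuous Skolem Problem on $[0,\infty)$ asks whether a function $c^\top e^{TE}b$ with real algebraic data has a zero \cite{BDJB,COW}. To our knowledge its decidability is open.

It is equivalent to deciding global solvability at the single sensitivity $\lambda=1\in\Lambda$, for games with real algebraic coefficients. In one direction, $D(1,T)$ is a coordinate of the solution of a linear differential equation on the $n$-th exterior power of $\R^{2n}$. In the other, the case $c^\top b=0$ is trivial, so we may normalize $c^\top b=1$. Lemma \ref{lem:det} with $M=0$ and $\theta=1$ then gives
\[
D(1,T)=e^{-T\tr E}\,c^\top e^{TE}b .
\]

This explains the closure in Theorem \ref{thm:rat}. The equality $\cZ=U$ for all effectively open $U\subset(1,\infty)$ would make the Continuous Skolem Problem undecidable: take $U=\bigcup_{j\in\mathcal H}(j,j+1)$, with $\mathcal H$ as in the proof of Corollary \ref{cor:crit}, and test $\lambda=j+\frac12$. We do not prove this. Our argument needs one free real parameter besides time. Undecidability for products of several matrix exponentials was shown in \cite{OPSW}, whereas point-to-point reachability in discrete time with one parameter is decidable \cite{Baier}.

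\end{appendices}
\end{document}
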